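\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Sample Cost of Horizon Reduction in Offline Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horizon reduction trains an offline reinforcement learning (RL) agent on windows of $H$ transitions cut from episodes of length $T$. \citet{nidadala} showed that such windows can fail to identify the better of two initial actions. Their examples hide the relevant state and crop the initial action out of the data.

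In this paper, we remove both restrictions and determine how much loss remains. States are fully observed, the log is infinite, and the learner adaptively chooses the time interval of each window it reads. With at most $S$ states per time step and $k=\lceil T/H\rceil\ge2$, the number of windows necessary and sufficient to select an $\eps$-optimal initial action is, up to absolute constants,
\[
\frac{k}{\eps^2}+\frac{kS}{\eps}\,\min\left\{\frac{k}{\log S},\ \sqrt{\frac{k}{\log S}},\ \frac1\eps\right\}.
\]
By comparison, $\Theta(\eps^{-2})$ complete episodes suffice for every $S$. The lower bound comes from three families of counterexamples. The upper bound holds for estimating any bounded function of the trajectory. For long horizons, no fixed distribution over window positions attains it.
\end{abstract}

\section{Introduction}

Offline RL learns from logged episodes, and many of its methods consume those episodes in short pieces. Sequence models are trained on windows \citep{chen,janner}, and shortening the effective horizon improves scaling on long tasks \citep{park}. It is therefore natural to ask what a learner loses by never seeing an episode whole.

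\citet{nidadala} studied this question in \emph{commitment problems}, where one initial action determines a delayed outcome. Their main identifiability results (Propositions~1 and~3) give Markov decision processes (MDPs) in which a good and a bad initial action produce the same observable windows. Two restrictions drive these examples. The windows omit the initial action, and the state that remembers it is hidden or aliased. The examples thus leave open whether short windows are harmful by themselves, and by how much.

We show that they are, and we find the cost up to absolute constants. Our learner sees true states, knows the behavior policy, and may place every window wherever it likes in light of what it has already read. Even so, shortening the window from $T$ to $T-1$ raises the cost of a constant-accuracy decision from $O(1)$ to order $S/\log S$. Further shortening leads through three regimes, in which the $S$-dependent cost grows as $k^2$, $k^{3/2}$ and $k$.

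\paragraph{Contributions.}
\begin{enumerate}
\item We determine the sample complexity of commitment problems jointly in the episode length, window length, number of states and accuracy (Theorem~\ref{thm:main}).
\item We construct fully observed counterexamples that defeat every adaptive rule for placing windows (Section~\ref{sec:lower}).
\item We give a matching estimator for an arbitrary bounded function of the trajectory (Theorem~\ref{thm:upper}).
\item We show that fixed cropping schemes lose a factor of order at least $k/\log(kS)$ at constant accuracy (Proposition~\ref{prop:passive}).
\end{enumerate}

\section{Preliminaries}

Logarithms are natural unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Markov Decision Processes}

An MDP has episode length $T$, a fixed initial state $s_0$, finitely many actions, and disjoint state sets for the times $0,\dots,T$. Its \emph{width} is the largest size of these sets. Transition $t$ draws $(r_t,s_{t+1})$ from a kernel depending on $(s_t,a_t)$. Rewards are nonnegative, and the return $G=\sum_{t<T}r_t$ is at most $1$ almost surely.

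In a \emph{commitment problem} there are two actions $\pm1$ at $s_0$ and one action everywhere else. We write $J(+)$ and $J(-)$ for their expected returns. An action is $\eps$-optimal if its expected return is within $\eps$ of the larger one.

\subsection{Offline Reinforcement Learning}

The log is an infinite sequence of independent episodes generated by a Markov behavior policy. In a commitment problem this policy chooses $a_0$ uniformly. Every reachable state is then covered, and the occupancy of any policy is at most twice that of the log.

\subsection{Horizon Reduction}

An \emph{$H$-window learner} repeatedly names an interval $[t,t')\subseteq[0,T)$ with $1\le t'-t\le H$. It receives the window
\[
(s_t,a_t,r_t,\dots,a_{t'-1},r_{t'-1},s_{t'})
\]
of the next unread episode. The interval may depend on all earlier windows and on private randomness. The learner knows $T$, $H$, the accuracy and a bound $S$ on the width. Its memory and computation are unlimited. Its \emph{budget} is the maximum number of windows it reads.

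Each window comes from a fresh episode, as when minibatches are drawn from the population of segments. This is essential to the model, since a learner allowed to request consecutive windows of one episode could read that episode whole.

\section{The Cost of Horizon Reduction}

\begin{definition}[Quantitative $H$-sufficiency]
A budget is \emph{$(H,\eps)$-sufficient} if some $H$-window learner with that budget outputs an $\eps$-optimal action with probability at least $9/10$ on every commitment problem of length $T$ and width at most $S$. Let $N^\star$ be the least such budget.
\end{definition}

Throughout, put
\[
k=\lceil T/H\rceil,\qquad \gamma=\frac{k}{\log S},\qquad
\Phi=\frac{k}{\eps^2}+\frac{kS}{\eps}\min\Big\{\gamma,\sqrt\gamma,\frac1\eps\Big\}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
For all $1\le H<T$, $S\ge4$ and $0<\eps\le1/256$,
\[
c\,\Phi\le N^\star\le C\,\Phi .
\]
For $H=T$, we have $c\eps^{-2}\le N^\star\le C\eps^{-2}$.
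\end{theorem}

The second term of $\Phi$ takes three forms.
\begin{center}
\begin{tabular}{lll}
\hline
Range & Second term & Optimal method\\
\hline
$2\le k\le\log S$ & $k^2S/(\eps\log S)$ & reweighted stitching\\
$\log S\le k\le\eps^{-2}\log S$ & $k^{3/2}S/(\eps\sqrt{\log S})$ & stitching corrected by rollouts\\
$k\ge\eps^{-2}\log S$ & $kS/\eps^2$ & rollouts assembled from windows\\
\hline
\end{tabular}
\end{center}

In particular, for every $H<T$ and every budget $N\ge2$, each learner fails at constant accuracy on some fully observed problem of width $O(N\log N)$. So no finite budget is safe across MDPs, even without aliasing or cropping of the initial action. The upper bound shows that this is the strongest impossibility available under full observation: at a fixed width, the exact indistinguishability of \citet{nidadala} cannot occur.

\section{Counterexamples}\label{sec:lower}

Call the transitions at times $0,H,\dots,(k-1)H$ \emph{checkpoints}. A window contains at most one checkpoint. Put
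\[
D=\lfloor S/2\rfloor-1,\qquad m=\lceil3\log_2S\rceil .
\]
For $S\ge4$ we have $S/5\le D\le S/2$, $m\ge6$ and $Dm\le2^{m-1}$.

We use two standard facts. First, if $Y$ is a sum of independent indicators and $r\ge1$ is an integer, then
\begin{equation}\label{eq:tail}
\E Y\le r/6\quad\Longrightarrow\quad \Pr(Y\ge r)\le(\E Y)^r/r!\le(e/6)^r\le2^{-r}.
\end{equation}
The second is Le Cam's method with two priors.

\begin{lemma}\label{lem:test}
Consider priors indexed by $h=\pm1$. Suppose that under prior $h$, with probability at least $9/10$, the parameters define a commitment problem with $h(J(+)-J(-))\ge2\eps$. If a learner's output laws under the two priors have total variation distance at most $1/2$, then on one of these problems it fails to be $\eps$-optimal with probability greater than $1/10$.
\end{lemma}

\begin{proof}
For uniform $h$, the output differs from $h$ with probability at least $1/4$. This and the stated event occur together with probability at least $3/20$. Average over the parameters.
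\end{proof}

\subsection{Corridors}

\paragraph{MDP construction.}
Each state after $s_0$ consists of the time, a location and a sign. All three are observed. The episode starts at a location called the \emph{road}, with sign $a_0$. The location and sign change only at checkpoints.

A \emph{corridor} is a run of at least two consecutive checkpoints, and different corridors share no checkpoint. A corridor has $D$ \emph{lanes}. At its first checkpoint the episode enters lane $e$ with probability $u_e$, independently of the past, and otherwise stays on the road. At its last checkpoint every lane returns to the road. An episode using lane $e$ has its sign multiplied by a fixed \emph{twist} $\xi_{e,i}\in\{\pm1\}$ at the $i$th checkpoint of the corridor, including the first and last. An episode that stays on the road keeps its sign.

\paragraph{Rewards.}
The last transition pays $1/2$ if the final sign is positive. Action $-1$ also pays $z/2$ at time $0$, where $z\in[0,1]$ is a constant. The width is at most $2D+2\le S$, and
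\begin{equation}\label{eq:gap}
J(+)-J(-)=\frac{Z-z}{2},\qquad
Z=\prod_{\text{corridors}}\Big(1-\sum_eu_e+\sum_eu_e\prod_i\xi_{e,i}\Big).
\end{equation}
Indeed, $Z$ is the expected product of the twists that an episode meets.

\paragraph{Offline dataset.}
The \emph{route} of an episode is its sequence of locations. Its law does not depend on the twists. Given the route and the twists, the sign at the start of any window is uniform, because $a_0$ is. Hence:
\begin{quote}
$(\ast)$ A window can be generated from a random route, a fair sign, and at most one twist. That twist belongs to the lane used at the window's checkpoint, if there is one.
\end{quote}

The phenomenon of \citet{nidadala} is an aliased special case. Use one corridor through all checkpoints, one lane with $u_e=1$, and $z=0$, and erase the sign from the observations. For $H<T$, the law of every window is then independent of the twists, although their product determines the optimal action. From now on nothing is erased.

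\subsection{Lanes of Unknown Probability}

When there are few checkpoints, the learner can read all the twists of some lanes. It still cannot tell how much weight those lanes deserve. The next lemma supplies the prior. Its proof combines the duality and change of measure of \citet{wuyang} with an observation of \citet{lorentz}: a bounded polynomial with a high-order zero at the origin stays small near the origin.

\begin{lemma}\label{lem:prior}
Let $2\le k\le m$ and $\alpha=((k-1)/(9m))^2$. There is a random pair $(X,\sigma)\in[0,1]\times\{\pm1\}$ with
\[
\E X=\alpha,\qquad \E[\sigma X]\ge\alpha/2,\qquad \E[\sigma X^d]=0\quad(k\le d\le m).
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality: a polynomial of degree at most $m$ that is bounded by $A$ on $[-1,1]$ is bounded at $w\in\mathbb C$ by $A\max_\pm|w\pm\sqrt{w^2-1}|^m$. If $|w-1|\le t$, then
\[
|w\pm\sqrt{w^2-1}|\le1+t+\sqrt{t(2+t)}=e^{\operatorname{arcosh}(1+t)}\le e^{\sqrt{2t}}.
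\]

Let $Q$ lie in the span of $x^{k-1},\dots,x^{m-1}$, and suppose $|1-Q|<1/2$ on $[\alpha,1]$. The map $w=(1+\alpha-2x)/(1-\alpha)$ sends $[\alpha,1]$ onto $[-1,1]$. Since $\alpha\le1/81$, it sends the complex circle $|x|=16\alpha$ into $|w-1|\le36\alpha$. On that circle, therefore, $|Q|\le\frac32e^{9m\sqrt\alpha}=\frac32e^{k-1}$. The maximum principle for $Q(x)/x^{k-1}$ gives $|Q(\alpha)|\le\frac32(e/16)^{k-1}<\frac12$, a contradiction.

Thus the constant $1$ has distance at least $1/2$ from this span in $C[\alpha,1]$. By the Hahn--Banach and Riesz theorems, some signed measure $\nu$ on $[\alpha,1]$ of total variation norm $1$ annihilates the span and has $\int d\nu\ge1/2$. Give $X$ the measure $(\alpha/x)\,|\nu|(dx)$, which has mass at most $1$, and put the remaining mass at $0$. Let $\sigma=(d\nu/d|\nu|)(X)$, with $\sigma=1$ when $X=0$. Then $\E X=\alpha$ and $\E[\sigma X^d]=\alpha\int x^{d-1}d\nu$ for all $d\ge1$.
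\end{proof}

\paragraph{MDP construction.}
Let $2\le k\le m$ and use one corridor through all $k$ checkpoints. Only the first transition is then random. Put $\Delta=16\eps\le1/16$ and $b=\Delta/(\alpha D)$. Under prior $h$, draw the lanes independently as follows. Take $(X_e,\sigma_e)$ from Lemma~\ref{lem:prior}, set $u_e=bX_e$, and choose the twists uniformly subject to $\prod_i\xi_{e,i}=h\sigma_e$. Set $z=1-\Delta$. If $\sum_eu_e>1$, no MDP is defined and we set the learner's output to $+1$.

\begin{proposition}[Few checkpoints]\label{prop:few}
There is an absolute constant $S_0$ such that $N^\star\ge c\,k^2S/(\eps\log S)$ whenever $S\ge S_0$ and $2\le k\le m$.
\end{proposition}

\begin{proof}
We have $\alpha D\ge S/(405m^2)$, so $b\le1/2$ for large $S$. Since $\E e^X\le e^{(e-1)\alpha}$ and $1/(2b)\ge8\alpha D$,
\begin{equation}\label{eq:valid}
\Pr\Big(\sum_eu_e>\tfrac12\Big)\le e^{(e-1)\alpha D-1/(2b)}\le e^{-6\alpha D}.
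\end{equation}
Here $Z=1-b\sum_eX_e(1-h\sigma_e)$. Thus $h(\E Z-z)\ge\Delta/2$ and $\Var Z\le4b^2\alpha D=4\Delta^2/(\alpha D)$. By Chebyshev's inequality, $h(Z-z)/2\ge\Delta/8=2\eps$ except with probability $64/(\alpha D)$. The first hypothesis of Lemma~\ref{lem:test} follows for large $S$.

Consider a learner with budget $N\le m/(6b)$. We may assume that it reads exactly $N$ windows. Change the prior from $h=+1$ to $h=-1$ one lane at a time. When changing lane $e$, condition on the other lanes and suppose that their entry probabilities sum to at most $1/2$. The law of $(u_e)_e$ is the same in every hybrid, so \eqref{eq:valid} bounds the probability that this fails.

Realize the first transition as follows. With probability $b$ an episode is \emph{exposed}. An exposed episode enters lane $e$ with probability $X_e$ and otherwise stays on the road. An unexposed episode enters lane $e'\ne e$ with probability $u_{e'}/(1-b)$ and otherwise stays on the road. The set $\mathcal E$ of exposed episodes among the first $N$ is independent of the parameters of lane $e$. By \eqref{eq:tail}, $|\mathcal E|\le m$ except with probability $2^{-m}$.

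Fix such an $\mathcal E$ and the learner's private randomness. A sequence of windows determines the intervals requested, so its probability is a product with one factor per window. Unexposed factors do not involve lane $e$. By $(\ast)$, an exposed factor is a linear combination of $1$, $X_e$ and $X_e\xi_{e,i}$ for a single $i$. The product is therefore a linear combination of monomials
\[
X_e^d\prod_{i\in I}\xi_{e,i},\qquad I\subseteq\{1,\dots,k\},\quad |I|\le d\le m,
\]
with coefficients that do not depend on lane $e$. Such a monomial has mean $\E X^d$ if $I$ is empty, and mean $0$ if $I$ is nonempty and proper. If $|I|=k$, its mean is $h\,\E[\sigma X^d]=0$. None of these means depends on $h$, so the conditional laws of the data agree.

Summing over lanes, the two output laws are within $D(2^{-m}+e^{-6\alpha D})\le1/2$ for large $S$. Lemma~\ref{lem:test} gives
\[
N^\star>\frac{m}{6b}=\frac{m\alpha D}{96\eps}\ge c\,\frac{k^2S}{\eps\log S}.\qedhere
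\]
\end{proof}

\subsection{Evidence Dispersed over Many Corridors}

When there are many checkpoints, an adaptive learner can concentrate on a few corridors. We make each corridor costly to read and only weakly informative.

\paragraph{MDP construction.}
Let $k\ge m$. Use $g=\lfloor k/m\rfloor\ge k/(2m)$ corridors of $m$ checkpoints each. Put
\[
\eta=\max\{64\eps,\min\{1,16/\sqrt g\}\}\le1,\qquad \Delta=16\eps/\eta\le1/4 .
\]
Every lane has entry probability $u=\Delta/(gD)$. Under prior $h$, draw independent signs $h_1,\dots,h_g$ with mean $h\eta$. The twists of each lane of corridor $j$ are uniform subject to having product $h_j$, independently across lanes. With $\rho=\Delta/g$, we have
\[
Z=\prod_j(1-\rho+\rho h_j),\qquad z_h:=\E Z=(1-\rho+h\eta\rho)^g .
\]
Set $z=(z_++z_-)/2$.

\begin{proposition}[Many checkpoints]\label{prop:many}
If $k\ge m$, then $N^\star\ge c\,(kS/\eps)\min\{\sqrt\gamma,1/\eps\}$.
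\end{proposition}

\begin{proof}
\emph{Separation.} By the mean value theorem, $z_+-z_-\ge2\eta\Delta(1-2\rho)^{g-1}\ge\eta\Delta$. The factors of $Z$ are independent and lie in $[0,1]$, so $\Var Z$ is at most the sum of their variances, which is $\Delta^2(1-\eta^2)/g$. Either $\eta=1$ or $\eta\ge16/\sqrt g$. In both cases Chebyshev's inequality gives $|Z-z_h|\le\eta\Delta/4$ with probability at least $15/16$. On this event $h(Z-z)/2\ge\eta\Delta/8=2\eps$.

\emph{Simulation.} Fix a learner with budget $N$. Generate its windows by $(\ast)$, sampling each twist when it is first needed. Any $m-1$ twists of a lane are independent fair signs, whatever $h_j$ is. A new twist can therefore be drawn as a fair sign unless it is the last unsampled twist of its lane. In that case it is determined by $h_j$. Say that corridor $j$ is \emph{opened} when this first happens in one of its lanes, and sample $h_j$ at that moment. The simulation depends on $h$ only through a stream of independent signs of mean $h\eta$, and it uses one sign per opened corridor.

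\emph{Cost of opening a corridor.} A \emph{probe} of corridor $j$ is a window containing one of its checkpoints. Let $n_j$ be the number of probes, so that $\sum_jn_j\le N$. Draw in advance an infinite independent sequence of routes for the probes of corridor $j$. Each route uses a given lane with probability $u$, and the event $\{n_j\ge i\}$ is independent of the routes numbered $i,i+1,\dots$.

Put $B=(m-1)/(6u)$. Opening the corridor requires $m$ probes that use the same lane. Hence either $n_j>B$, or there are a lane $e$ and an index $i\le n_j$ such that route $i$ and at least $m-1$ of the routes $i+1,\dots,\lfloor B\rfloor$ use $e$. By Markov's inequality, a union bound and \eqref{eq:tail},
\begin{align*}
\Pr(j\text{ is opened})
&\le\frac{\E n_j}{B}+D\sum_{i\ge1}\Pr(n_j\ge i)\,u\,2^{-(m-1)}\\
&\le u\,\E n_j\Big(\frac6{m-1}+\frac1m\Big)\le\frac{9u}{m}\,\E n_j .
\end{align*}
Under either prior, the expected number of opened corridors is thus at most
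\[
Q=\frac{9uN}{m}\le\frac{1440\,N\eps}{\eta kS}.
\]

\emph{Testing.} Abort the simulation if it needs more than $q=\lfloor10Q\rfloor$ signs from the stream. This changes each output law by at most $1/10$. The two laws of $q$ signs have Hellinger affinity $(1-\eta^2)^{q/2}$, so their total variation distance is at most $\sqrt{1-(1-\eta^2)^q}\le\eta\sqrt q$. The output laws are therefore within $1/5+\eta\sqrt{10Q}$. This is at most $1/2$ if $N\le c\,kS/(\eps\eta)$ with $c$ small enough. Apply Lemma~\ref{lem:test}, and note that $1/\eta\ge\min\{1/(64\eps),\sqrt g/16\}$ and $g\ge c\gamma$.
\end{proof}

\subsection{A Reward at a Random Time}

\paragraph{MDP construction.}
Action $-1$ pays $1/2$ and leads to a reward-free sink. Action $+1$ follows a chain that pays once and then enters the sink. At checkpoint $i=0,\dots,k-1$, a chain that has not yet paid does so with probability $1/(k-i)$. The paying checkpoint is thus uniform. The payment is Bernoulli with mean $1/2+2h\eps$. The width is at most $2$.

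\begin{proposition}[Reward dilution]\label{prop:noise}
For every $k\ge1$, $N^\star\ge k/(100\eps^2)$.
\end{proposition}

\begin{proof}
Here $J(+)-J(-)=2h\eps$. Any window contains the Bernoulli payment with probability at most $1/(2k)$, and nothing else depends on $h$. The Kullback--Leibler divergence between the two payments is at most their $\chi^2$ divergence, $16\eps^2/(1/4-4\eps^2)\le100\eps^2$. By the chain rule, $N$ adaptively placed windows have divergence at most $50N\eps^2/k$. If $N\le k/(100\eps^2)$, Pinsker's inequality bounds the total variation distance by $1/2$, and Lemma~\ref{lem:test} applies.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Proposition~\ref{prop:noise} gives the first term of $\Phi$ and the case $H=T$. The second term follows from Proposition~\ref{prop:many} if $k\ge m$, and from Proposition~\ref{prop:few} if $k<m$ and $S\ge S_0$. In the remaining case $k$ and $S$ are bounded, and the second term is at most a constant times the first.
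\end{proof}

\section{$H$-Sufficiency and Matching Upper Bounds}

The upper bound needs neither the commitment structure nor additive rewards.

\begin{theorem}\label{thm:upper}
Let $S\ge4$ and $0<\eps\le1$, and let $f$ be a known measurable function of the trajectory with $|f|\le1$. There is an $H$-window learner with budget $C\Phi$ that, for every MDP of width at most $S$ and every Markov behavior policy, estimates the mean of $f$ under that policy to within $\eps$ with probability at least $9/10$.
\end{theorem}

Divide time into the $k$ \emph{blocks} $[jH,\min\{(j+1)H,T\})$. A \emph{site} is a state $v$ at the start of a block whose visit probability $p(v)$ is positive. There are at most $kS$ sites. Let $P$ be the law of a trajectory, and write $Pf$ for the mean of $f$. Let $P_v$ be the law of the block window given that it starts at $v$. Fix $n>0$, to be chosen later, and put $\lambda_v=np(v)$. The learner does not know $\lambda_v$.

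We will charge a random \emph{toll} at each site, large when the site is rare. The contribution of trajectories with small total toll is estimated from one shared sample. The other trajectories are rare, so their contribution can be estimated from a few expensive rollouts.

\subsection{Stitching without Variance Growth}

\begin{lemma}\label{lem:stitch}
Suppose that each site $v$ independently holds a list of $1+N_v$ independent windows from $P_v$, where $N_v\sim\Poi(\lambda_v)$. Let $\widehat P$ be the law of the trajectory formed by following a uniformly chosen list entry at each site. For every bounded $f$,
\[
\E\,\widehat Pf=Pf,\qquad \Var(\widehat Pf)\le\frac2n\Var_P(f).
\]
\end{lemma}

\begin{proof}
We induct on the number of initial blocks on which $f$ depends. Constants are trivial. Write $f=f(\omega,y)$, where $y$ is the last of these blocks and the prefix $\omega$ ends at the site $v(\omega)$. Put
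\[
\bar f(\omega)=\int f(\omega,y)\,P_{v(\omega)}(dy),\qquad
d_{v,y}(\omega)=\ind\{v(\omega)=v\}\,\big(f(\omega,y)-\bar f(\omega)\big).
\]
If $Y_{v,0},\dots,Y_{v,N_v}$ is the list at $v$, then
\[
\widehat Pf=\widehat P\bar f+\sum_v\frac1{1+N_v}\sum_{i=0}^{N_v}\widehat Pd_{v,Y_{v,i}},
\]
where $v$ ranges over the sites of the last block. Given the earlier lists and the counts $N_v$, the terms of the double sum are independent and centered. This proves unbiasedness and gives
\[
\Var(\widehat Pf)=\Var(\widehat P\bar f)+\sum_v\E\Big[\frac1{1+N_v}\Big]\int\E\big[(\widehat Pd_{v,y})^2\big]P_v(dy).
\]
By the induction hypothesis and the Cauchy--Schwarz inequality,
\[
\E\big[(\widehat Pd_{v,y})^2\big]\le(Pd_{v,y})^2+\frac2nP(d_{v,y}^2)\le\frac{\lambda_v+2}{n}\,P(d_{v,y}^2).
\]
Also $\E[1/(1+N_v)]=(1-e^{-\lambda_v})/\lambda_v\le2/(\lambda_v+2)$, where the inequality is equivalent to $\tanh(\lambda_v/2)\le\lambda_v/2$. Hence
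\[
\Var(\widehat Pf)\le\frac2n\Var_P(\bar f)+\frac2nP\big((f-\bar f)^2\big)=\frac2n\Var_P(f).\qedhere
\]
\end{proof}

The lemma assumes one guaranteed window at every site, which the data do not provide. Tolls will account for the missing ones.

\subsection{Tolls That Can Be Both Estimated and Sampled}

\begin{lemma}\label{lem:toll}
There is a function $\varphi:\{0,1,\dots\}\to[0,1]$ with the following properties. Put $\psi(y)=\E\varphi(\Poi(y))$ and $\Psi_\ell(\lambda)=\prod_{i=0}^{\ell-1}\psi(2^i\lambda)$, with $\Psi_0=1$.
\begin{enumerate}
\item[(a)] $\sum_{\ell\ge0}2^\ell\Psi_\ell(\lambda)\le C(1+1/\lambda)$ for all $\lambda>0$.
\item[(b)] There are functions $w_\ell$, not depending on $\lambda$, with $w_\ell(0)=0$, $|w_\ell|\le2e^{6\cdot2^\ell}$ and $\E w_\ell(\Poi(\lambda))=\Psi_\ell(\lambda)-\Psi_{\ell+1}(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_d$ be the length of a standard Gaussian vector in $\mathbb R^d$. By the Poisson mixture representation of the noncentral chi-square law, if $Y\sim\Poi(y)$ then $\chi_{2Y+1}$ is distributed as $|\zeta+\sqrt{2y}|$ with $\zeta$ standard normal. Consequently, for real $t$,
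\begin{equation}\label{eq:cos}
\E\cos(t\chi_{2Y+1})=e^{-t^2/2}\cos(t\sqrt{2y}).
\end{equation}

Define
\[
F(x)=\int_{-1}^1(1-|t|)^2\cos(tx)\,dt=\frac{4(x-\sin x)}{x^3}.
\]
This function is positive and nonincreasing on $[0,\infty)$. Indeed,
\[
F'(x)=-\frac{4(2+\cos x)}{x^4}\Big(x-\frac{3\sin x}{2+\cos x}\Big),
\]
and the bracket vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2\ge0$. Since $\chi_d$ increases stochastically with $d$, the function $\varphi(j)=\E F(\chi_{2j+1})/\E F(\chi_1)$ takes values in $[0,1]$. By \eqref{eq:cos},
\[
\psi(y)=\E\cos(U\sqrt{2y}),
\]
where $U$ has density proportional to $(1-|t|)^2e^{-t^2/2}$ on $[-1,1]$.

(a) By the Riemann--Lebesgue lemma, $\psi\le1/4$ on $[y_0,\infty)$ for an absolute constant $y_0$. Let $\ell_0\ge0$ be the least integer with $2^{\ell_0}\lambda\ge y_0$. Then $2^{\ell_0}\le1+2y_0/\lambda$ and $\Psi_{\ell_0+i}(\lambda)\le4^{-i}$. The sum is at most $3\cdot2^{\ell_0}$.

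(b) Let $V_\ell=\sum_{i<\ell}2^{i/2}U_i$ for independent copies $U_i$ of $U$. By symmetry and independence, $\Psi_\ell(\lambda)=\E\cos(V_\ell\sqrt{2\lambda})$. Moreover $V_\ell^2\le2^\ell/(\sqrt2-1)^2\le6\cdot2^\ell$. Put
\[
A_\ell(j)=\E\big[e^{V_\ell^2/2}\cos(V_\ell\chi_{2j+1})\big],
\]
with $\chi_{2j+1}$ independent of $V_\ell$. Then $|A_\ell|\le e^{3\cdot2^\ell}$, and \eqref{eq:cos} gives $A_\ell(0)=1$ and $\E A_\ell(\Poi(\lambda))=\Psi_\ell(\lambda)$. Take $w_\ell=A_\ell-A_{\ell+1}$.
\end{proof}

Give the sites independent tolls $\kappa_v$, independent of the trajectory $\tau\sim P$, with
\begin{equation}\label{eq:tolls}
\Pr(\kappa_v=0)=1-e^{-\lambda_v},\qquad
\Pr(\kappa_v=2^\ell)=e^{-\lambda_v}\big(\Psi_\ell(\lambda_v)-\Psi_{\ell+1}(\lambda_v)\big)\quad(\ell\ge0).
\end{equation}
By Lemma~\ref{lem:toll}(a), these probabilities sum to $1$ and $\E\kappa_v\le Ce^{-\lambda_v}(1+1/\lambda_v)\le C/\lambda_v$. Let $\kappa(\tau)$ be the total toll of the sites on $\tau$, and put $L=(\log S)/32$. Split the target as
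\[
Pf=\theta_1+\theta_2,\qquad
\theta_1=\E\big[f(\tau)\ind\{\kappa(\tau)\le L\}\big],\qquad
\theta_2=\E\big[f(\tau)\ind\{\kappa(\tau)>L\}\big].
\]
Markov's inequality gives
\begin{equation}\label{eq:delta}
|\theta_2|\le\delta:=\Pr(\kappa(\tau)>L)\le\frac1L\sum_vp(v)\frac{C}{\lambda_v}\le C\,\frac{\gamma S}{n}.
\end{equation}

\subsection{Two Estimators}

\begin{proposition}[Reweighted stitching]\label{prop:one}
Using $3kn$ windows in expectation, a learner can form an unbiased estimate $\widehat\theta_1$ of $\theta_1$ with
\[
\Var\widehat\theta_1\le\frac2n+\frac{4kS^{3/2}}{n^2}.
\]
\end{proposition}

\begin{proof}
For every block, read three independent batches, each of $\Poi(n)$ windows. In each batch, site $v$ receives $\Poi(\lambda_v)$ independent windows from $P_v$, independently across sites and batches. Assign to $v$ a \emph{label} $(\tilde\kappa_v,\tilde w_v)$ and a \emph{head window} as follows.
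\begin{itemize}
\item If batch~2 has a window at $v$, the label is $(0,1)$ and the head is the first such window.
\item Otherwise, draw $\ell\ge0$ with probability $2^{-\ell-1}$. The label is $(2^\ell,2^{\ell+1}w_\ell(Y_v))$, where $Y_v$ is the number of batch-3 windows at $v$. The head is the first of these windows. If $Y_v=0$, the head is a fictitious independent draw from $P_v$, used only in the analysis.
\end{itemize}
The list at $v$ consists of its head and its batch-1 windows. Labels depend only on counts in batches~2 and~3 and on private randomness. The lists are therefore independent of the labels and satisfy the hypothesis of Lemma~\ref{lem:stitch}. Define
\[
\tilde f(\tau)=f(\tau)\,\ind\Big\{\sum_{v\in\tau}\tilde\kappa_v\le L\Big\}\prod_{v\in\tau}\tilde w_v,
\qquad \widehat\theta_1=\widehat P\tilde f .
\]
A site with a fictitious head has $\tilde w_v=0$, so $\widehat\theta_1$ can be computed from the windows actually read.

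By Lemma~\ref{lem:toll}(b), $\E[\tilde w_v\ind\{\tilde\kappa_v=x\}]=\Pr(\kappa_v=x)$ for every $x$. The sites of a trajectory are distinct, and their labels are independent. Summing over the finitely many toll vectors of total at most $L$ gives $\E[P\tilde f]=\theta_1$. By Lemma~\ref{lem:stitch}, $\widehat\theta_1$ has conditional mean $P\tilde f$ given the labels, so it is unbiased.

Since $4x\le e^{2x}$ for $x\ge1$, we have $|\tilde w_v|\le e^{8\tilde\kappa_v}$. Thus $|\tilde f|\le W:=e^{8L}=S^{1/4}$, and $|\tilde f(\tau)|\le1$ if all labels on $\tau$ equal $(0,1)$. Lemma~\ref{lem:stitch} now gives
\[
\E\Var(\widehat\theta_1\mid\text{labels})\le\frac2n\Big(1+W^2\sum_vp(v)e^{-\lambda_v}\Big)\le\frac2n+\frac{W^2kS}{n^2},
\]
using $\lambda e^{-\lambda}\le1/2$. Resampling the label at $v$ changes $P\tilde f$ by at most $2Wp(v)$, and changes it at all with probability at most $2e^{-\lambda_v}$. By the Efron--Stein inequality and $\lambda^2e^{-\lambda}\le3/4$,
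\[
\Var(P\tilde f)\le4W^2\sum_vp(v)^2e^{-\lambda_v}\le\frac{3W^2kS}{n^2}.
\]
Adding the two bounds completes the proof.
\end{proof}

\begin{proposition}[Rollouts from windows]\label{prop:two}
A learner can draw an exact sample of $(\tau,\kappa(\tau))$ using at most $CkS$ windows in expectation, for any $n$.
\end{proposition}

\begin{proof}
Start at $s_0$. At site $v$, request windows of its block until one starts at $v$, and follow that window. This takes $1/p(v)$ requests in expectation and produces $\tau\sim P$.

Sample the toll of each visited site $v$ from fresh windows. Draw $Y\sim\Poi(n)$ and request up to $Y$ windows of the block, stopping as soon as one starts at $v$. This takes at most $1/p(v)$ requests in expectation and succeeds with probability $1-e^{-\lambda_v}$. On success set $\kappa_v=0$.

Otherwise play rounds $\ell=0,1,\dots$. In round $\ell$, request $\Poi(2^\ell n)$ windows of the block and let $j$ be the number that start at $v$. With probability $\varphi(j)$ go on to the next round, and otherwise stop with $\kappa_v=2^\ell$. Round $\ell$ is played with probability $e^{-\lambda_v}\Psi_\ell(\lambda_v)$, so the toll has the law \eqref{eq:tolls}. By Lemma~\ref{lem:toll}(a), the rounds use at most $Cn/\lambda_v=C/p(v)$ windows in expectation.

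Site $v$ is visited with probability $p(v)$. The expected total is therefore at most $\sum_vp(v)\cdot C/p(v)\le CkS$.
\end{proof}

\subsection{A Sufficient Budget}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\log^2S\le C\sqrt S$, we have $kS^{3/2}\le C\min\{\gamma,\gamma^2\}S^2$. Let $C_0$ be a large absolute constant.

\emph{Case $\gamma\le1$.} Take $n=C_0(\eps^{-2}+\gamma S/\eps)$ and output $\widehat\theta_1$. By Proposition~\ref{prop:one} and \eqref{eq:delta}, the mean squared error is at most $2/n+C\gamma^2S^2/n^2$.

\emph{Case $1<\gamma\le\eps^{-2}$.} Take $n=C_0(\eps^{-2}+\sqrt\gamma\,S/\eps)\ge S$. Draw $R=\lceil n/S\rceil$ independent rollouts, at an expected cost of at most $Ckn$. Let $\widehat\theta_2$ be the average of $f(\tau)\ind\{\kappa(\tau)>L\}$ over them. It is unbiased for $\theta_2$, and its variance is at most $\delta/R\le C\gamma S^2/n^2$. Thus $\widehat\theta_1+\widehat\theta_2$ has mean squared error at most $2/n+C\gamma S^2/n^2$.

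\emph{Case $\gamma>\eps^{-2}$.} Average $f$ over $\lceil20/\eps^2\rceil$ rollouts.

In each case the mean squared error is at most $\eps^2/20$, and the expected number of windows is at most $C_1\Phi$ for an absolute constant $C_1$. Abort if more than $20C_1\Phi$ windows would be read. By the inequalities of Chebyshev and Markov, the probability of an error above $\eps$ or an abort is at most $1/20+1/20$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The function $f=a_0\min\{G,1\}$ has mean $(J(+)-J(-))/2$. Estimate it to within $\eps/2$ and output the sign of the estimate. For $H<T$ use Theorem~\ref{thm:upper}, noting that halving $\eps$ multiplies $\Phi$ by at most $4$. For $H=T$, average $f$ over $C\eps^{-2}$ complete episodes.
\end{proof}

\section{Implications for Offline RL Design}

\subsection{Fixed Cropping Schemes Are Suboptimal}

Call a learner \emph{passive} if its $N$ intervals are independent and have laws fixed in advance. This includes uniform cropping and every deterministic schedule.

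\begin{proposition}[Passive learners]\label{prop:passive}
Let $S\ge4$, $\eps\le1/256$ and $k\ge m':=\lceil3\log_2(kS)\rceil$. A passive learner that is $\eps$-optimal with probability at least $9/10$ on all commitment problems of width at most $S$ has $N\ge c\,k^2S/(\eps\log(kS))$.
\end{proposition}

\begin{proof}
Form $g=\lfloor k/m'\rfloor$ corridors of $m'$ checkpoints each. Choose $g'=\lceil g/2\rceil$ of them that each receive at most $2N/g$ probes in expectation. Give their lanes entry probability $u=8\eps/(g'D)$, and give all other lanes probability $0$. Under prior $h$, the twists of each lane are independently uniform subject to having product $h$. Then $Z=1$ for $h=+1$, while $Z=(1-2Du)^{g'}\le1-8\eps$ for $h=-1$. Taking $z$ midway gives $h(J(+)-J(-))\ge2\eps$.

Suppose $N\le gm'/(12u)$. The number of probes that use a given lane is a sum of independent indicators with mean at most $m'/6$. By \eqref{eq:tail}, some corridor is opened with probability at most $kS2^{-m'}\le1/2$. Until that happens, the simulation in the proof of Proposition~\ref{prop:many} does not depend on $h$, so Lemma~\ref{lem:test} applies. Hence $N>gg'm'D/(96\eps)\ge c\,k^2S/(\eps m')$.
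\end{proof}

At constant accuracy, $O(kS)$ adaptively placed windows suffice. The rule for placing windows can therefore change the cost by a factor nearly linear in $T/H$.

\subsection{Coverage and Observability Do Not Remove the Cost}

In all our lower bounds the states are Markov and observed, the behavior policy is known, and occupancy ratios are at most $2$. A representation that preserves every state thus does not make short windows as informative as episodes. The missing information is the link between one window and the next. If the log could be queried by starting state, each rollout would cost $k$ windows and $O(k/\eps^2)$ windows would suffice.

\section{Related Work}

\paragraph{Horizon Reduction and Segment-Based Learning.}
The question and the commitment problem come from \citet{nidadala}, the closest earlier work. Their results are qualitative. We strengthen their identifiability claims and do not revisit their separate example about truncated objectives.

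\paragraph{Transitions versus Trajectories.}
\citet{foster} use large state spaces to prevent a learner from linking independent transitions. \citet{jia}, \citet{tkachuk} and \citet{liu} study when complete trajectories help under function approximation. These works concern single transitions or whole episodes, with a data distribution that the learner does not control. For tabular evaluation, \citet{yin} and \citet{ren} obtain near-optimal rates under lower bounds on visit probabilities. Our bounds assume no such lower bound, and rare states produce the second term of $\Phi$.

\paragraph{Estimation over Large Alphabets.}
Rates of order $S/\log S$, obtained through polynomial approximation and moment matching, go back to \citet{valiant}, \citet{jiao} and \citet{wuyang}. \citet{ma} apply these tools to bandit evaluation. For treatment effects with discrete covariates, \citet{zeng} prove a lower bound of this type, and \citet{tan} report a matching estimator. Those problems have one layer of rare categories and a fixed sample. Our result for $k=2$ is analogous to them, and Proposition~\ref{prop:few} builds on their method.

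\paragraph{Simulation and Proof Techniques.}
Assembling artificial trajectories from logged pieces is the approach of \citet{fonteneau}. Correcting a cheap biased estimate with a few exact samples is the principle of multilevel Monte Carlo \citep{giles}. Our toll sampler is a Bernoulli factory in the spirit of \citet{keane}. Using one toll limit for the whole trajectory resembles the total-degree truncation of \citet{sherstov}. Hiding a bit in a parity along a path is familiar from streaming lower bounds \citep{verbin}.

\paragraph{Positioning of This Work.}
To our knowledge, Theorem~\ref{thm:main} is the first characterization of the cost of learning from windows that covers every window length and adaptive placement. The main new steps are the bound on the rate at which an adaptive learner opens corridors, the horizon-free variance bound of Lemma~\ref{lem:stitch}, and a truncation whose two parts can both be estimated without bias. Together they yield the intermediate $k^{3/2}$ regime with its exact logarithmic factor.

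\section{Conclusion}

Short windows lose information even when states are observed and the learner controls the cropping. We have determined the resulting sample cost up to absolute constants for commitment problems, and the same budget suffices for any bounded function of the trajectory. The corresponding question for learning a policy with decisions at every step, or with a structured function class, is not addressed here.

\end{document}
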